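# THE GRADED SECANT ALGORITHM FOR SOLVING SPARSE NONLINEAR SYSTEMS OF EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a secant algorithm for nonlinear systems with a known sparsity pattern $M$. After a start-up phase it uses one function value per iteration. If the Jacobian is Lipschitz continuous and nonsingular at the root, the algorithm converges locally, in exact arithmetic, with a $q$-order $t(M)$ that is given by explicit inequalities involving disjoint paths in the graph of $M$. Nothing is assumed about the steps. If the longest row of $M$ has $\rho$ entries, then $t(M)$ is at least the positive root of $t^{\rho+1}=t^\rho+1$. It exceeds this root whenever the order of some deterministic method based on values of the whole system does. For every pattern, $\log t(M)\ge(\log t^*)^2/6$, where $t^*$ is the best order per evaluation of such methods under the same hypotheses. For arrowhead patterns of any size, $t(M)\ge1.26$.

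**Key words.** nonlinear system of equations, secant method, sparsity, order of convergence, lower bound, disjoint paths

**AMS(MOS) subject classifications.** 65H10, 65Y20

## 1. Introduction

We wish to solve
$$F(x)=0,\qquad F=(f_1,\dots,f_n)^T:\Omega\subset R^n\to R^n,$$
using only values of $F$. A *pattern* $M$ is given, and $\partial f_i/\partial x_j\equiv0$ for $(i,j)\notin M$. Our standing hypothesis is the following.

(1.1) *$F$ has pattern $M$, $F'$ is Lipschitz continuous on the open convex set $\Omega$, and $F'(x^*)$ is nonsingular at a root $x^*\in\Omega$.*

After reordering the equations we may assume that $M$ contains the diagonal. Put
$$V=\{1,\dots,n\},\qquad S_i=\{j:(i,j)\in M\},\qquad \rho_i=|S_i|,\qquad \rho=\max_i\rho_i.$$
Let $\tau_d$ be the positive root of $t^{d+1}=t^d+1$.

Curtis, Powell, and Reid [7] and Coleman and Moré [6] estimate the Jacobian from $p$ differences, where $p\ge\rho$ is the number of groups in a consistent partition of the columns. Li's secant/finite difference (SFD) algorithm [11] needs $p$ function values per iteration in all. Under (1.1), Li proved local $q$-superlinear convergence, with $r$-order at least $\tau_1\approx1.618$ if no component of any step vanishes. This is order $\tau_1^{1/p}$ per evaluation. Variants that difference only some of the groups at each step appear in [8] and [12].

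Newsam and Ramsdell [16] showed that $\rho$ differences suffice to estimate the Jacobian. The hypersecant method of Carlsson and Cary [4] fits row $i$ to the last $\rho_i$ steps, and so uses one evaluation per iteration. The classical analysis of the sequential secant method [17], applied row by row, gives it order $\tau_\rho$ as long as the steps stay uniformly independent in every row. For safeguards in the dense case, see Gragg and Stewart [10].

We take $\tau_\rho$ as the benchmark, since it is the best order we know how to obtain from earlier work for a general pattern under (1.1). It exceeds $\tau_1^{1/p}$ when $p\ge2$, because $\tau_\rho^p\ge\tau_p^p=1/(\tau_p-1)>\tau_1$.

One long row spoils all of these orders. Take the arrowhead pattern
$$\begin{bmatrix}\times&&&\times\\&\times&&\times\\&&\times&\times\\\times&\times&\times&\times\end{bmatrix},\tag{1.2}$$
for which $p=\rho=n$. When $n=1000$, we have $\tau_1^{1/p}\approx1.0005$ and $\tau_\rho\approx1.005$. Our algorithm has order at least $1.26$ for every $n$.

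It makes the residuals of the short rows much smaller than that of the long row. The errors then lie close to a line, and the long row has to be learned only along that line. Differencing an equation only along the null space of other equations is an idea of Brown [3] and Brent [1], whose methods evaluate the components of $F$ separately. Here all rows share one sequence of points.

**Definition 1.1.** The *graph* of $M$ has vertex set $V$ and an arc $i\to j$ for each $j\in S_i\setminus\{i\}$. Its strong components are the *blocks* of $M$, and $M$ is *irreducible* if it has one block. For $J\subset V$, $r_i(J)$ is the largest number of vertex-disjoint directed paths from $S_i$ to $J$. A path may consist of one vertex.

**Definition 1.2.** A *method* is any deterministic rule that, from a starting point and $F(x^0),\dots,F(x^{k-1})$, chooses the next evaluation point $x^k$ and an approximation $y^k$. It has *order $t$ on $M$* if, for every $F$ satisfying (1.1) and every starting point close enough to $x^*$,
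$$\limsup_{k\to\infty}\|y^k-x^*\|^{1/u^k}<1\qquad\text{for all }1<u<t.$$
The supremum of the orders of all methods is denoted by $t^*(M)$.

We propose the graded secant (GS) algorithm. Under (1.1) alone it has local $q$-order $t(M)$, a number defined in § 2. We prove the following about this number.

* If some nonempty set $J$ has $r_i(J)=\rho$ for all $i\in J$, then $t(M)=t^*(M)=\tau_\rho$. For every other pattern, $t(M)>\tau_\rho$.
* For every pattern, $\frac16(\log t^*(M))^2\le\log t(M)\le\log t^*(M)$.
* In the worst case over patterns with at most $N$ entries, or over patterns of fixed treewidth in $n$ unknowns, $\log t(M)$ is optimal up to a constant factor.

Section 2 describes the algorithm, and § 3 proves its convergence. Section 4 bounds the order of all methods. Section 5 compares the two results, and § 6 contains examples.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e_j$ is the $j$th unit vector, and $P_ix=(x_j)_{j\in S_i}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

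## 2. The GS algorithm and its properties

The algorithm keeps the $i$th linearized residual at most of the size of the $b_i$th power of the error, for suitable weights $b_i>0$. Given $b$, write $[b\le s]=\{j:b_j\le s\}$ and
$$\sigma_{il}=\min\{s:r_i([b\le s])\ge l\},\qquad 1\le l\le\rho_i.$$
These numbers exist because $r_i(V)=\rho_i$. Put $\sigma_{il}=\infty$ for $l>\rho_i$. For $t>1$ let
$$\Psi_i(t,b)=(t-1)\sum_{l=1}^\infty t^{-l}\min\{\sigma_{il},2\sigma_{i1}\}=\int_0^{2\sigma_{i1}}t^{-r_i([b\le s])}\,ds.\tag{2.1}$$
The two expressions agree because $(t-1)\sum_{l>r}t^{-l}=t^{-r}$.

**Definition 2.1.** The pair $(t,b)$ is *admissible* if
$$tb_i\le\Psi_i(t,b),\qquad i=1,\dots,n.\tag{2.2}$$
The supremum of $t$ over the admissible pairs is denoted by $t(M)$.

Admissibility is preserved when $b$ is scaled or $t>1$ is decreased. For a fixed $t$ and a fixed ordering of the weights, (2.2) is a system of linear inequalities that depends only on $M$. We write $M_\Gamma$ for the restriction of $M$ to a block $\Gamma$.

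**Lemma 2.2.** *The supremum $t(M)$ is attained, and $t(M)=\min_\Gamma t(M_\Gamma)\ge\tau_\rho$.*

*Proof.* If all $b_j=1$, then $\Psi_i=1+t^{-\rho_i}$. Hence $t(M)\ge\tau_\rho$.

Let $M$ be irreducible and $\min b_j=1$. Then $\sigma_{i1}=1$, and (2.2) gives $tb_i\le2$. The $\sigma_{il}$ are continuous in $b$. The normalized admissible pairs with $t\ge\tau_\rho$ therefore form a compact set, and the supremum is attained.

For general $M$, passing to a block can only increase the $\sigma_{il}$. Thus $t(M)\le t(M_\Gamma)$.

Conversely, let $t=\min_\Gamma t(M_\Gamma)$, and take admissible weights on each block. Scale them so that, whenever $\Gamma'\ne\Gamma$ is reachable from $\Gamma$, all weights in $\Gamma'$ exceed twice those in $\Gamma$. If $i\in\Gamma$ and $s\le2\min_{j\in\Gamma}b_j$, every path from $S_i$ to $[b\le s]$ ends in $\Gamma$, and hence lies in $\Gamma$. So $\Psi_i$ is the same for $M$ as for $M_\Gamma$, and $(t,b)$ is admissible. ∎

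The next lemma is a form of the classical linear representation of path matroids (Mason [14], Lindström [13]).

**Lemma 2.3.** *If $A$ is nonsingular with pattern $M$, the vectors $P_iA^{-1}e_j$, $j\in J$, span a space of dimension at most $r_i(J)$. For some such $A$, equality holds for all $i$ and $J$.*

*Proof.* By Menger's theorem, some set $X$ of $r_i(J)$ vertices meets all paths from $S_i$ to $J$. Let $U$ be the set of vertices reachable from $S_i$ by paths avoiding $X$. Then $U\cap J=\emptyset$, $S_i\subset U\cup X$, and $S_j\subset U\cup X$ for $j\in U$.

If $Ax$ is supported in $J$, then $A_{UU}x_U=-A_{UX}x_X$. So $x_X$ determines $P_ix$ when $A_{UU}$ is nonsingular. This proves the bound for a dense set of matrices, and lower semicontinuity of the rank gives it for all.

Now take $r_i(J)$ disjoint paths, and let $Z$ be the adjacency matrix of their arcs. For $A=I-Z$, the submatrix of $A^{-1}$ indexed by the first and the last vertices of the paths is an identity matrix. The corresponding minor is thus a nonzero rational function of $A$. Finitely many such functions are simultaneously nonzero at some $A$. ∎

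We use the lemma as follows. Scan the vectors $P_iA^{-1}e_j$ in order of nondecreasing $b_j$, and keep each one that is independent of those before it. This gives a *greedy basis* of $R^{S_i}$, with indices $j_1,\dots,j_{\rho_i}$, and
$$b_{j_l}\ge\sigma_{il}.\tag{2.3}$$
Equality holds for the matrices in the second assertion of Lemma 2.3.

For a polynomial $\phi$, let $|\phi|_\infty$ be its maximum modulus when all variables lie in $[-1,1]$.

**Lemma 2.4.** *Let $\phi_1,\dots,\phi_m$ be nonzero polynomials, and let $w$ maximize $|\phi_1\cdots\phi_m|$ on this cube. Then $|\phi_j(w)|\ge c|\phi_j|_\infty$ for all $j$, where $c$ depends only on bounds for $m$, the degrees, and the number of variables.*

*Proof.* Normalize so that $|\phi_j|_\infty=1$. On the compact set of such tuples, $|\phi_1\cdots\phi_m|_\infty$ is continuous and positive, and hence at least some $c$. No factor exceeds $1$ in modulus at $w$, so each is at least $c$. ∎

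Let $\Pi_s$ be the diagonal matrix that projects onto the coordinates $j$ with $b_j=s$. For an $n\times n$ matrix $X$ and an $n\times\rho$ matrix $W$, let $\Phi$ be the finite list of all minors $\phi(X,W)$ of the matrices $[X,\ X\Pi_sW]$, $s\in\{b_1,\dots,b_n\}$.

**Algorithm 2.5.** The input is an admissible pair $(t,b)$ with $\min b_j=1$ and a point $\hat x$ with $\delta=\|F(\hat x)\|>0$.

1. Compute the forward difference Jacobian $\hat B$ at $\hat x$ with step $\delta$. Put
$$\varepsilon=\delta^{1/(1+2\max b_j)},\qquad\varepsilon_k=\varepsilon^{1+t^k},\qquad D_k=\operatorname{diag}(\varepsilon_k^{b_1},\dots,\varepsilon_k^{b_n}).$$
2. Choose $W\in[-1,1]^{n\times\rho}$ to maximize the modulus of the product of those polynomials $\phi(\hat B^{-1},\cdot)$, $\phi\in\Phi$, that are not identically zero. Let $w^k$, $k\ge-\rho$, run cyclically through the columns of $W$.
3. Set $x^k=\hat x+\hat B^{-1}D_kw^k$ for $k=-\rho,\dots,0$.

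Then, for $k=0,1,\dots$:

4. Find the matrix $B_k$ with pattern $M$ whose $i$th row satisfies
$$e_i^TB_k(x^{k-m}-x^k)=f_i(x^{k-m})-f_i(x^k),\qquad m=1,\dots,\rho_i.$$
5. Solve $B_k(x^{k+1}-x^k)=D_{k+1}w^{k+1}-F(x^k)$.

Step 4 is the hypersecant update of [4]. The new feature is step 5, which aims at a small graded residual instead of zero.

Step 2 uses no function values and serves only to make the algorithm deterministic. The proof below works equally well for any fixed $W$ in the cube outside a proper algebraic set depending on $F'(x^*)$. A uniformly random $W$ therefore succeeds with probability one.

## 3. Local convergence properties

The systems in step 4 may be very badly conditioned. We control them with the following estimate.

**Lemma 3.1.** *Fix $s_0\le\dots\le s_d$, and divide $\{0,\dots,d\}$ into the classes $K$ of indices with equal $s_l$. Let $\eta_0,\dots,\eta_d>0$ satisfy $\eta_m/\eta_{m+1}\le\kappa<1$, and let $|\xi_{ml}|\le C$. Then, uniformly as $\kappa\to0$,*
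$$\det(\eta_m^{s_l}\xi_{ml})_{m,l=0}^d=\prod_{l=0}^d\eta_l^{s_l}\Big(\prod_K\det(\xi_{ml})_{m,l\in K}+o(1)\Big).$$

*Proof.* Expand the determinant over the permutations $\pi$. Those that preserve every class give the main term. Any other $\pi$ has a pair $m<m'$ with $s_{\pi(m)}>s_{\pi(m')}$. Exchanging these two values multiplies $\prod_m\eta_m^{s_{\pi(m)}}$ by at least $\kappa^{-g}$, where $g$ is the least positive gap between the $s_l$. Finitely many such exchanges lead to $\prod_l\eta_l^{s_l}$. The term of $\pi$ is therefore $O(\kappa^g)$ times this product. ∎

**Theorem 3.2.** *Let $F$ satisfy (1.1), and let $(t,b)$ be admissible with $\min b_j=1$. If $\hat x\ne x^*$ is close enough to $x^*$, then Algorithm 2.5 is well defined and*
$$c\,\varepsilon^{1+t^k}\le\|x^k-x^*\|\le C\varepsilon^{1+t^k},\qquad k\ge0.\tag{3.1}$$
*In particular, $\{x^k\}$ converges $q$-superlinearly with $q$-order $t$, and one may take $t=t(M)$.*

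*Proof.* Let $A=F'(x^*)$. Constants will be independent of $k$ and $\hat x$, and $o(1)$ refers to $\hat x\to x^*$, uniformly in $k\ge-\rho$. For instance, $\varepsilon_{k+1}/\varepsilon_k=\varepsilon^{(t-1)t^k}=o(1)$. Near $x^*$ the function $f_i$ depends only on $P_ix$, so
$$|f_i(x)-e_i^TA(x-x^*)|\le C\|P_i(x-x^*)\|^2.\tag{3.2}$$

We have $\hat x-x^*=O(\delta)$ and $\hat B-A=O(\delta)$. By Lemma 2.4 and continuity in the first argument,
$$|\phi(A^{-1},W)|\ge c\quad\text{for every }\phi\in\Phi\text{ with }\phi(A^{-1},\cdot)\not\equiv0.\tag{3.3}$$

Put $v^k=D_k^{-1}A(x^k-x^*)$. We show by induction that
$$\|v^k-w^k\|_\infty\le\theta,\tag{3.4}$$
where $\theta\le1$ is a small constant fixed below. For $k\le0$ we have $\varepsilon_k\ge\varepsilon^2$, so step 3 gives $v^k-w^k=O(\delta\varepsilon^{-2\max b_j})=O(\varepsilon)$. Suppose now that (3.4) holds up to some $k\ge0$.

*Coordinates for a row.* Fix $i$ and let $d=\rho_i$. Let $T$ be the matrix whose columns are the greedy basis $P_iA^{-1}e_{j_l}$. Put $s_l=b_{j_l}$ and $s_0=0$. By the greedy construction, the matrix $G=T^{-1}P_iA^{-1}$ has $G_{lj}=0$ whenever $b_j<s_l$.

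Define $u(x)=T^{-1}P_i(x-x^*)$. If $x=x^*+A^{-1}D_qv$ with $q\ge-\rho$ and $\|v\|_\infty\le2$, then $u(x)=GD_qv$. Hence
$$u_l(x)=\varepsilon_q^{s_l}\big((G\Pi_{s_l}v)_l+o(1)\big),\qquad l=1,\dots,d.\tag{3.5}$$

*Solvability of step 4.* Let $Y$ have the rows $(1,u(x^{k-m})^T)$, $m=0,\dots,d$. By (3.5), Lemma 3.1 applies to $Y$ with $\eta_m=\varepsilon_{k-m}$. The class $\{0\}$ contributes the factor $1$. A class $K$ with common value $s>0$ contributes
$$\det\big((G\Pi_sw^{k-m})_l\big)_{m,l\in K}+O(\theta)+o(1).$$

The determinant here equals $\det T'/\det T$, where $T'$ is obtained from $T$ by replacing column $m$ with $P_iA^{-1}\Pi_sw^{k-m}$ for each $m\in K$. Since $K\subset\{1,\dots,\rho\}$, these $w^{k-m}$ are different columns of $W$. Thus $\det T'=\pm\phi(A^{-1},W)$ for some $\phi\in\Phi$. This polynomial in $W$ is nonzero, because the choice $w^{k-m}=e_{j_m}$ gives $T'=T$.

By (3.3), we can therefore fix $\theta$ so small that, for $\hat x$ close to $x^*$,
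$$|\det Y|\ge c\prod_{l=1}^d\varepsilon_{k-l}^{s_l}.\tag{3.6}$$
In particular, step 4 determines the $i$th row of $B_k$ uniquely.

*The interpolation error.* The function
$$E_i(x)=f_i(x^k)+e_i^TB_k(x-x^k)-e_i^TA(x-x^*)$$
is affine in $u(x)$. By step 4, (3.2) and (3.5), $|E_i(x^{k-m})|\le C\varepsilon_{k-m}^{2s_1}$ for $0\le m\le d$.

Let $x=x^*+A^{-1}D_{k+1}v$ with $\|v\|_\infty\le2$. Cramer's rule gives
$$E_i(x)=\sum_{m=0}^d\frac{\det Y_m}{\det Y}E_i(x^{k-m}),\tag{3.7}$$
where $Y_m$ is $Y$ with row $m$ replaced by $(1,u(x)^T)$. In increasing order, the scales of the rows of $Y_m$ are $\varepsilon_{k+1},\varepsilon_k,\dots,\varepsilon_{k-d}$ with $\varepsilon_{k-m}$ omitted. By Lemma 3.1 and (3.6), the $m$th term of (3.7) has modulus at most
$$C\varepsilon_{k-m}^{2s_1}\prod_{l=1}^m\Big(\frac{\varepsilon_{k-l+1}}{\varepsilon_{k-l}}\Big)^{s_l}=C\varepsilon^{a},\qquad a=2s_1+t^k\Big[(t-1)\sum_{l=1}^mt^{-l}s_l+2s_1t^{-m}\Big].$$

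By (2.1) and (2.3), both $2s_1$ and the expression in brackets are at least $\Psi_i(t,b)\ge tb_i$. Hence $a\ge(t-1)b_i+(1+t^{k+1})b_i$, and
$$|E_i(x)|\le C\varepsilon^{t-1}\varepsilon_{k+1}^{b_i}.\tag{3.8}$$

*The next iterate.* Consider the affine map
$$\Lambda(v)=D_{k+1}^{-1}\big[F(x^k)+B_k(x^*+A^{-1}D_{k+1}v-x^k)\big].$$
Applying (3.8) to all rows gives $\|\Lambda(v)-v\|_\infty\le C\varepsilon^{t-1}$ for $\|v\|_\infty\le2$. So $\Lambda(0)=o(1)$, and the linear part of $\Lambda$ is $I+o(1)$. It follows that $B_k$ is nonsingular.

Step 5 says that $\Lambda(v^{k+1})=w^{k+1}$. Hence $v^{k+1}=w^{k+1}+o(1)$, and $x^{k+1}=x^*+O(\varepsilon_{k+1})$ lies in $\Omega$. This completes the induction.

We now have $x^k-x^*=\varepsilon_k(A^{-1}\Pi_1w^k+o(1))$. The $1\times1$ minors in (3.3) show that $\|A^{-1}\Pi_1w^k\|\ge c$, which proves (3.1). The assertion about the $q$-order follows from $\varepsilon_{k+1}=\varepsilon^{1-t}\varepsilon_k^t$. ∎

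The start-up phase uses a fixed number of evaluations. Theorem 3.2 therefore gives $t(M)\le t^*(M)$.

## 4. A bound on the order of all methods

We construct a difficult function by successive corrections that preserve the values already seen. This device is due to Brent, Winograd, and Wolfe [2] in one variable; see also Colbrook [5]. Here the corrections must respect the pattern, and each row has its own scale.

**Theorem 4.1.** *Let $M$ be irreducible, $t>1$, and $\min b_j=1$. Suppose that for each $i$ there is an integer $1\le m_i\le\rho_i$ with*
$$tb_i>\sigma_{im_i}+t^{-m_i}.\tag{4.1}$$
*Then $t^*(M)\le t$. Moreover, every pattern $M$ satisfies $t^*(M)\le t^*(M_\Gamma)$ for each of its blocks $\Gamma$.*

*Proof.* A system with pattern $M_\Gamma$ becomes a system with pattern $M$ when the equations $x_j=0$, $j\notin\Gamma$, are added. This proves the last assertion.

For the first, take $A$ with equality in Lemma 2.3, and fix greedy indices $j_1,\dots,j_{\rho_i}$ for each row $i$. Then $b_{j_l}=\sigma_{il}$, and $\sigma_{i1}=1$ by irreducibility. Choose a closed ball $\mathcal A$ about $A$ on which the matrices $A'$ are nonsingular and, for each $i$, the vectors $P_iA'^{-1}e_{j_l}$ are uniformly independent.

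Let $\gamma>0$ be the least difference between the two sides of (4.1). In this proof $\eta_k=\eta^{t^k}$ for all integers $k$, where $\eta>0$ is small, and $D_k=\operatorname{diag}(\eta_k^{b_j})$. Constants do not depend on $k$ or $\eta$.

Fix a rule for choosing $x^k$ and $y^k$, extended arbitrarily wherever it is undefined. We construct smooth maps $F_k$ on $R^n$ with pattern $M$, roots $z^k$ of $F_k$, and smooth functions $g_i^k$ of $P_ix$, with these properties:

(a) $g_i^k(z^k)=\eta_k^{b_i}$, and $g_i^k(x^j)=0$ for $0\le j<k$;

(b) $F_k$ and the $g_i^k$ are affine on the ball $\|x-z^k\|\le\eta_{k-1}$;

(c) $g_i^k$ and its first and second derivatives are bounded on $R^n$ by $C\eta_{k-1}^\gamma$ when $k\ge1$.

Begin with $F_0(x)=Ax$, $z^0=0$ and $g_i^0\equiv\eta_0^{b_i}$. Once $x^k$ and $y^k$ have been chosen, we select $w\in[-1,1]^n$, put
$$F_{k+1}=F_k-(w_1g_1^k,\dots,w_ng_n^k)^T,$$
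and return the value $F_{k+1}(x^k)$. By (c), all the Jacobians that arise lie in $\mathcal A$ if $\eta$ is small.

*Choice of $w$.* On the ball in (b), the Jacobian of $F_{k+1}$ is $A(w)=A_k-\operatorname{diag}(w)Q$. Here $A_k=F_k'(z^k)$, and the rows of $Q$ are the gradients of the $g_i^k$ at $z^k$. Thus $F_{k+1}$ has the root
$$z(w)=z^k+A(w)^{-1}D_kw,\qquad\|z(w)-z^k\|\le C\eta_k,\tag{4.2}$$
which lies in that ball. The Sherman–Morrison formula gives
$$z(e_j)-z(0)=\frac{\eta_k^{b_j}A_k^{-1}e_j}{1-e_j^TQA_k^{-1}e_j},\tag{4.3}$$
and the denominator lies in $[\frac12,2]$.

Suppose that at most $m$ points of $R^{S_i}$ are given, where $m\le\rho_i$. The span of $P_iA_k^{-1}e_{j_1},\dots,P_iA_k^{-1}e_{j_m}$ contains a unit vector orthogonal to the differences of these points. Let $\ell$ be an affine function with this gradient that vanishes at the points.

The inner product of the gradient with one of the $m$ spanning vectors has modulus at least $c$. By (4.3), the function
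$$\phi(w)=\ell(P_iz(w))\det A(w),$$
which is a polynomial of degree at most $n$, satisfies $|\phi|_\infty\ge c\eta_k^{\sigma_{im}}$.

For each $i$ we use this construction three times: for the point $P_ix^k$ with $m=1$, for the point $P_iy^k$ with $m=1$, and for the points $P_ix^j$, $\max\{0,k-m_i+1\}\le j\le k$, with $m=m_i$. Call the last affine function $\ell_i$. Choose $w$ by applying Lemma 2.4 to these $3n$ polynomials, and set $z^{k+1}=z(w)$. For a constant $0<c_0\le1$ we obtain
$$\begin{gathered}\|P_i(z^{k+1}-x^k)\|\ge2c_0\eta_k,\qquad\|z^{k+1}-y^k\|\ge2c_0\eta_k,\\|\ell_i(P_iz^{k+1})|\ge c_0\eta_k^{\sigma_{im_i}}.\end{gathered}\tag{4.4}$$
For small $\eta$ we have $C\sum_{l>j}\eta_l\le c_0\eta_j$. Hence (4.2) and the earlier instances of (4.4) give
$$\|P_i(z^{k+1}-x^j)\|\ge c_0\eta_j,\qquad\|z^{k+1}-y^j\|\ge c_0\eta_j,\qquad0\le j\le k.\tag{4.5}$$

*The next corrections.* Fix a smooth function $\chi$ on $R^{S_i}$ that equals $1$ for $\|u\|\le\frac12$ and $0$ for $\|u\|\ge1$. With $R_i=c_0\eta_{k-m_i}$, define
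$$g_i^{k+1}(x)=\eta_{k+1}^{b_i}\,\frac{\ell_i(P_ix)}{\ell_i(P_iz^{k+1})}\,\chi\Big(\frac{P_i(x-z^{k+1})}{R_i}\Big).$$
At $x^j$, the factor $\ell_i$ vanishes if $k-m_i<j\le k$, and the cutoff vanishes if $j\le k-m_i$, by (4.5). This gives (a). Property (b) follows from $\eta_k\le R_i/2$ and $(C+1)\eta_k\le\eta_{k-1}$.

By (4.4), the quotient has a gradient of norm at most $\lambda=c_0^{-1}\eta_k^{-\sigma_{im_i}}$. On the support of the cutoff its modulus is at most $1+\lambda R_i\le2\lambda R_i$. Thus $g_i^{k+1}$ and its first two derivatives are bounded by
$$C\eta_{k+1}^{b_i}\lambda/R_i\le C\eta_k^{tb_i-\sigma_{im_i}-t^{-m_i}}\le C\eta_k^\gamma.$$
This gives (c).

*The limit.* By (c), the corrections are summable in the $C^2$ norm. The limit $F$ of the $F_k$ satisfies (1.1) on $R^n$, with $x^*=\lim z^k$. By (a), $F(x^k)=F_{k+1}(x^k)$, so the values returned were those of $F$. By (4.5),
$$\|y^k-x^*\|\ge c_0\eta^{t^k}\qquad\text{for all }k.\tag{4.6}$$

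It remains to allow for a neighborhood of convergence that depends on $F$. Given a method, apply the construction to the following composite rule. Start one run of the method at each rational point of $R^n$, and serve the runs in turns so that each has infinitely many turns. A turn that begins after $K$ evaluations in all lasts for $K^2+1$ evaluations.

At the last step of a turn, the overall index $k$ and the index $k'$ within the run satisfy $k\le k'+\sqrt{k'}$. By (4.6), none of the runs has $r$-order greater than $t$ on the resulting $F$. Some of them start arbitrarily close to $x^*$. Hence $t^*(M)\le t$. ∎

## 5. Comparison with the optimal order

Both (2.2) and (4.1) can be verified from a chain of sets $V=J_0\supset J_1\supset\dots\supset J_L$, where the inclusions need not be strict.

**Lemma 5.1.** *Let $H$, $h$ and $L$ be positive integers.*

(i) *Suppose that $M$ is irreducible, $J_L\ne\emptyset$, and $r_i(J_{j-1})\ge H$ for $i\in J_j$, $1\le j\le L$. Then $t^*(M)\le t$ for every $t>1$ with $t>1+1/L+t^{-H}$.*

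(ii) *Suppose that $J_L=\emptyset$, and that $r_i(J_j)<H$ and $r_i(J_{j+1})<h$ for $i\in J_j\setminus J_{j+1}$, $0\le j<L$. Then*
$$\log t(M)\ge\max\Big\{\frac{\log(H+1)}{H(L+1)},\ \frac1{3\max\{H,hL\}}\Big\}.$$

*Proof.* (i) Put $b_i=2-j/L$, where $j$ is the largest index with $i\in J_j$. If $j\ge1$, then $\sigma_{iH}\le b_i+1/L$, and (4.1) holds with $m_i=H$. If $j=0$, it holds with $m_i=1$.

(ii) For $t>1$ put
$$\mu=1+t^H(1-t^{-h}),\qquad\nu=\sum_{l=0}^{h-1}t^{-l},\qquad\beta_j=\frac{\mu^{L-j}-1}{\nu}.$$
Then $\beta_j=\mu\beta_{j+1}+t^{H-1}(t-1)$. Let $b_i=1+\beta_{j+1}$ for $i\in J_j\setminus J_{j+1}$. The set $[b\le s]$ is contained in $J_j$ whenever $s<1+\beta_j$. If $\beta_0\le1$, the integral in (2.1) therefore gives
$$\Psi_i\ge1+\beta_{j+1}t^{1-h}+(\beta_j-\beta_{j+1})t^{1-H}=t(1+\beta_{j+1}).$$
So $(t,b)$ is admissible provided that $\mu^L\le1+\nu$.

Since $r_i$ is monotone, we may always take $h=H$. Then $\mu=t^H$ and $1+\nu\ge(H+1)t^{-H}$, which gives the first bound. For the second, let $\log t=1/(3\max\{H,hL\})$. Then
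$$L\log\mu\le t^HhL\log t\le e^{1/3}/3<\log2\le\log(1+\nu).\qquad∎$$

The *peeling with threshold $H$* is the chain $J_0=V$, $J_{j+1}=\{i\in J_j:r_i(J_j)\ge H\}$. It is a directed, round-by-round version of the deletion process behind the path degeneracy of Richerby and Thilikos [18], also called $\infty$-admissibility.

**Theorem 5.2.** *Let $M$ be any pattern containing the diagonal.*

(i) *If some nonempty $J\subset V$ has $r_i(J)=\rho$ for all $i\in J$, then $t(M)=t^*(M)=\tau_\rho$. Otherwise $t(M)>\tau_\rho$.*

(ii) $\frac16(\log t^*(M))^2\le\log t(M)\le\log t^*(M)$.

*Proof.* (i) Suppose that $J$ exists. Among the blocks that meet $J$, choose a block $\Gamma$ from which none of the others is reachable. For $i\in J\cap\Gamma$, all paths from $S_i$ to $J$ lie in $\Gamma$. Apply Lemma 5.1(i) to $M_\Gamma$, with $H=\rho$ and $J_1=\dots=J_L=J\cap\Gamma$. Letting $L\to\infty$ gives
$$t^*(M)\le t^*(M_\Gamma)\le\tau_\rho\le t(M)\le t^*(M).$$

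If there is no such $J$, the peeling with threshold $\rho$ reaches the empty set. Put $b_i=1+\theta^{j+1}$ for $i\in J_j\setminus J_{j+1}$, where $0<\theta<1$. For $s<1+\theta^j$ we have $r_i([b\le s])\le r_i(J_j)\le\rho-1$. At $t=\tau_\rho$ it follows that
$$\Psi_i\ge1+\theta^jt^{1-\rho}+(1-\theta^j)t^{-\rho}=t+\theta^j(t-1)t^{-\rho}.$$
For small $\theta$ this is strictly greater than $tb_i$, for every $i$. By continuity, $t$ can be increased.

(ii) By Lemma 2.2 and Theorem 4.1, it suffices to prove the first inequality for irreducible $M$. Theorem 4.1 with $b_i=m_i=1$ gives $\log t^*(M)\le\log\tau_1<\frac12$. Let $0<E<\log t^*(M)$, and put
$$\lambda=\log(2/E)>1,\qquad L=\lceil2/E\rceil,\qquad H=\lceil\lambda/E\rceil+1.$$
Then $1+1/L+e^{-EH}<e^E<t^*(M)$. By Lemma 5.1(i), the peeling with threshold $H$ must have $J_L=\emptyset$. Moreover,
$$H\le2\lambda/E,\qquad L+1\le3/E,\qquad H+1\ge(\lambda+2E)/E\ge2/E.$$
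Lemma 5.1(ii) now gives $\log t(M)\ge E^2/6$. Let $E$ increase to $\log t^*(M)$. ∎

Thus, if some family of methods has order bounded away from $1$ on a family of patterns, so does the GS algorithm. For two standard classes the square in (ii) can be removed in the worst case.

**Theorem 5.3.** (i) *If all but $m$ rows of $M$ have at most $d$ entries, and $H=\max\{m,d\}+1$, then $\log t(M)\ge\log(H+1)/(3H)$, for every $n$.*

(ii) *Over the patterns with at most $N$ entries, the minima of $\log t(M)$ and of $\log t^*(M)$ are both $\Theta(\log N/\sqrt N)$.*

(iii) *Fix $\omega\ge1$. Over the patterns in $n$ unknowns whose underlying undirected graph has treewidth at most $\omega$, both minima are $\Theta(\log\log n/\log n)$.*

*Proof.* (i) Use Lemma 5.1(ii) with $L=2$ and $h=H$, taking $J_1$ to be the set of exceptional rows.

(ii) The lower bound is (i) with $m=d=\lceil\sqrt N\rceil$. The full pattern of size $q=\lfloor\sqrt N\rfloor$ has $t^*=\tau_q$ by Theorem 5.2(i), and $\log\tau_q=O(\log q/q)$.

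(iii) Let $n$ be large, and put $K=\lceil\sqrt{\log n}\,\rceil$. Take a rooted tree decomposition $\mathcal T$ with at most $n$ nodes and bags of size at most $\omega+1$. We use closure under lowest common ancestors, as in [9].

Let $X_0$ contain all the nodes. A closed set $X_j$ is itself a rooted tree under the ancestor relation. In this tree, repeatedly mark a lowest node whose remaining subtree has at least $K$ nodes, and discard that subtree. Let $X_{j+1}\subset X_j$ be the closure of the marked nodes. Then $|X_{j+1}|\le2|X_j|/K$, so $X_L=\emptyset$ for some $L=O(\log n/\log\log n)$.

Each component of $\mathcal T-X_{j+1}$ has at most two neighbors in $X_{j+1}$, since that set is closed. It also contains fewer than $K$ nodes of $X_j$, since these nodes are unmarked and connected in the tree $X_j$.

Let $J_j$ be the union of the bags of $X_j$. If $i\notin J_{j+1}$, all bags containing $i$ belong to one component of $\mathcal T-X_{j+1}$, and they cover $S_i$. A path from $S_i$ to a vertex of a bag outside this component meets one of the neighboring bags. Hence
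$$r_i(J_{j+1})\le2(\omega+1),\qquad r_i(J_j)\le(K+1)(\omega+1).$$
The second bound of Lemma 5.1(ii) gives $\log t(M)\ge c\log\log n/(\omega\log n)$.

Conversely, let $L$ be the largest integer with $2L^{2L}\le n$. Take the symmetric pattern of a complete $L^2$-ary tree of height $L$, with extra leaves attached to make $n$ vertices. For $j\ge1$, let $J_j$ be the set of vertices of height at least $j$ in the complete tree. Lemma 5.1(i) applies with $H=L^2$ and $t=1+2/L$, because $t^{-H}\le1/(1+2L)$. Thus $\log t^*(M)\le2/L=O(\log\log n/\log n)$. ∎

## 6. Examples

The orders below are per evaluation of $F$, under (1.1).

**Example 6.1** (arrowhead). For (1.2), take $b_n=1$ and $b_i=1+\beta$ for $i<n$, where $0<\beta<1$. Then (2.2) holds if
$$t\le1+\beta/t,\qquad t(1+\beta)\le1+\beta/t+(1-\beta)/t^2.$$
Both inequalities are satisfied by $t=1.26$ and $\beta=0.33$. For $n\ge17$, condition (4.1) is satisfied by $t=1.33$, $\beta=0.32$, $m_n=n$, and $m_i=1$ for $i<n$. Hence
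$$1.26\le t(M)\le t^*(M)\le1.33,\qquad n\ge17.$$
Both $\tau_\rho$ and the SFD estimate tend to $1$ as $n\to\infty$.

**Example 6.2** (triangular). All blocks of a triangular pattern have size one. By Lemma 2.2 and Theorem 4.1, $t(M)=t^*(M)=(1+\sqrt5)/2$. For the full triangle, the SFD estimate reaches this order only after $n$ evaluations.

**Example 6.3** (banded). Let $M=\{(i,j):|i-j|\le q\}$ with $q\ge1$ and $n\ge\rho=2q+1$. The test problems of [11] have this form. If $i=\min J$, every path from $S_i$ to $J$ meets $\{i,\dots,i+q\}$, so $r_i(J)<\rho$. On the other hand, Lemma 5.1(i) applies to $J_j=\{i:jq<i\le n-jq\}$, with $H=\rho$ and $L=\lfloor(n-1)/(2q)\rfloor$. Therefore
$$\tau_\rho<t(M)\le t^*(M)\le\tau_\rho+1/L.$$
For tridiagonal systems the GS order exceeds $1.380$ and is asymptotically optimal as $n\to\infty$. The SFD estimate is $\tau_1^{1/3}\approx1.174$.

## 7. Concluding remarks

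Under the hypotheses of Li's local convergence theorem, the GS algorithm replaces the conditional $r$-order $\tau_1^{1/p}$ per evaluation with the unconditional $q$-order $t(M)$. It improves on $\tau_\rho$ for every pattern on which a deterministic method can do so. The gain comes from learning each row accurately only in the directions that the error can take. Recovering a whole sparse matrix with long rows cheaply, as in Musco and Ramesh [15], uses products with the transpose, which function values do not supply.

We have not determined $t^*(M)$ for every pattern; Example 6.1 shows the gap that remains between our bounds. The upper bounds concern deterministic methods that evaluate all of $F$ at one point, and smoother classes of functions may allow higher orders. The analysis is local and assumes exact arithmetic. Its constants depend on $F$ and $n$, and we have made no numerical tests. A stable finite precision form of step 4 and a global strategy remain to be found.
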